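\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tip}{\mathbf{T}}
\newcommand{\lc}{\mathcal{LC}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\DB}{\mathcal{D}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\PNPlog}{\mathrm{P}^{\mathrm{NP}[\log]}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\Half}{\mathit{Half}}
\newcommand{\Even}{\mathit{Even}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Complexity of defeasible reasoning in finitely-valued\\
weighted knowledge bases with typicality: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted knowledge bases with typicality allow properties of neural networks
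to be phrased as defeasible entailments. Alviano, Giordano and Theseider
Dupr\'e showed that $\varphi$-coherent entailment of a typicality inclusion is
$\PNPlog$-complete in the finitely-valued logic without roles, where the truth
degrees and the function $\varphi$ are tabulated in the input and the query
uses the vocabulary of the knowledge base. This note gives a simpler proof.
Membership follows from two binary searches. Hardness follows from the same
problem as before, by a knowledge base with only three distinguished concepts:
the first counts satisfied clauses, the second halves the count, and the third
doubles it again.
\end{abstract}

\section{Introduction}

Description logics with a typicality operator $\tip$ can state properties that
admit exceptions: the inclusion $\tip(C)\sqsubseteq D$ asks only the most
typical members of $C$ to belong to $D$. In a \emph{weighted} knowledge base
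(KB), such inclusions carry numerical weights. Under the
\emph{$\varphi$-coherent} semantics, the degree to which an element belongs to
$C$ is obtained by applying a function $\varphi$ to a weighted sum of its other
degrees, much as a neuron computes its output. \citet{GT22} studied this
semantics with finitely many truth degrees and without roles, and placed
entailment in $\Pi^p_2$.

The exact complexity was determined by \citet{AGT23}. The problem is complete
for $\PNPlog$, the class of problems decidable in polynomial time with
logarithmically many calls to an NP oracle. Their upper bound passes through
encodings in Answer Set Programming (ASP). Their lower bound reduces from
\textsc{max sat even} and simulates a Boolean circuit: self-loops force the
inputs to be Boolean, one gate evaluates each clause, and a chain of
exclusive-or gates computes the parity of the number of satisfied clauses.

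This note reproves both bounds in the same setting, in which the truth degrees
and $\varphi$ are tabulated in the input and the query uses the vocabulary of
the KB (Section~\ref{sec:logic}). The answer to a query depends on just two
truth degrees, and each can be found by binary search
(Section~\ref{sec:upper}). For the lower bound, no circuit has to be simulated
(Section~\ref{sec:lower}). Since $\varphi$ has finitely many values it can
round, and an integer is even exactly when halving it, rounding down and
doubling gives it back. Two weighted inclusions therefore replace the whole
parity chain. The inputs need not be forced to be Boolean either, because a
convex function on a cube is maximized at a vertex. The only result taken from
the literature is the hardness of \textsc{max sat even}. A variant, which the
main proof does not need, gives hardness for KBs that describe layered
feed-forward networks (Section~\ref{sec:networks}).

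\section{Weighted $\lc_n\tip$ knowledge bases and their semantics}
\label{sec:logic}

The definitions are those of \citet{AGT23}. For $n\geq1$, the set of truth
degrees is $\Cn=\{0,\frac1n,\dots,\frac nn\}$. \emph{Concepts} are built from
concept names, $\top$ and $\bot$ by $\sqcap$, $\sqcup$ and $\neg$. An
\emph{interpretation} $I$ has a non-empty domain $\Delta^I$, an element
$a^I\in\Delta^I$ for each individual name $a$, and a function
$A^I:\Delta^I\to\Cn$ for each concept name $A$. It extends to all concepts
pointwise, with $\top,\bot,\sqcap,\sqcup,\neg$ read as $1$, $0$, $\min$,
$\max$ and $t\mapsto1-t$. The G\"odel implication $s\rhd t$ is $1$ if
$s\leq t$, and $t$ otherwise. Put
\[
(C\sqsubseteq D)^I=\min_{x\in\Delta^I}\bigl(C^I(x)\rhd D^I(x)\bigr),
\qquad
(C(a))^I=C^I(a^I).
\]
The degree $(\tip(C))^I(x)$ is $C^I(x)$ if $x$ maximizes $C^I$ over
$\Delta^I$, and $0$ otherwise. The value $(\tip(C)\sqsubseteq D)^I$ is given by
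the same minimum, with $\tip(C)$ in place of $C$. For any of these expressions
$E$, for $\theta\in\{\geq,>,\leq,<\}$ and for $\alpha\in[0,1]$, the
interpretation $I$ \emph{satisfies} $E\;\theta\,\alpha$ if
$E^I\;\theta\,\alpha$.

A \emph{weighted $\lc_n\tip$ KB} $K=\langle\TB,\DB,\AB\rangle$ consists of
three finite sets: $\TB$ contains inclusions
$C\sqsubseteq D\;\theta\,\alpha$, $\AB$ contains assertions
$C(a)\;\theta\,\alpha$, and $\DB$ contains \emph{weighted typicality
inclusions} $(\tip(C)\sqsubseteq D,w)$. A concept $C$ that occurs on the left
in $\DB$ is \emph{distinguished}. A \emph{query} has the form
$\tip(C)\sqsubseteq D\;\theta\,\alpha$. The operator $\tip$ occurs only where
shown.

\begin{definition}[Models and $\varphi$-coherent entailment]
Let $\varphi:\mathbb R\to\Cn$ be non-decreasing. A \emph{$\varphi$-coherent
model} of $K$, or simply a \emph{model}, is an interpretation $I$ that
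satisfies $\TB$ and $\AB$ and in which
\begin{equation}\label{eq:coherence}
C^I(x)=\varphi\Bigl(\sum_{(\tip(C)\sqsubseteq D,\,w)\in\DB}w\cdot D^I(x)\Bigr)
\end{equation}
for every distinguished $C$ and every $x\in\Delta^I$. The \emph{valuation} of
$x$ is the map $A\mapsto A^I(x)$ on the concept names occurring in $K$. A
valuation is \emph{realizable} if some element of some model has it. A model
is \emph{canonical} if every realizable valuation occurs in it. A query is
\emph{$\varphi$-coherently entailed} by $K$ if all canonical models satisfy
it.
\end{definition}

An \emph{instance} of the entailment problem consists of $n$, $\varphi$, $K$
and a query, subject to two conventions that are implicit in the algorithms of
\citet{AGT23}. First, numbers are rationals written in binary, and $\varphi$ is
given by a table listing the interval mapped to each truth degree. All that is
used of this table is that $n$ is at most the size of the instance and that
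$\varphi$ can be evaluated in polynomial time. Second, the concept names of
the query occur in $K$. A new name $A$ can be declared by adding the tautology
$A\sqsubseteq\top\geq1$.\footnote{Canonicity has to cover the names in the
query, for otherwise the problem is $\Sigma^p_2$-hard. Let $n=1$, let $K$
consist of tautologies mentioning the names $X$, and let $F$ be a concept over
$X$ and further names $Y$. A canonical model contains all values of $X$, each
with freely chosen values of $Y$. So $\tip(F)\sqsubseteq\bot<1$ would be
entailed exactly when $\exists X\,\forall Y\,F$ is true.}
A valuation $e$ thus determines a degree $e(C)$ for every concept $C$ of the
instance.

\section{Deciding $\varphi$-coherent entailment is in $\PNPlog$}
\label{sec:upper}

The algorithm rests on two lemmas. The first says that models can be merged
and shrunk, and the second expresses the answer to a query through two truth
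degrees.

\begin{lemma}\label{lem:models}
(i) If $K$ has a model, then it has a canonical model.
(ii) Every realizable valuation occurs in a model with at most
$|\TB|+|\AB|+1$ elements.
\end{lemma}

\begin{proof}
Condition~\eqref{eq:coherence} concerns one element at a time, so it is
preserved by disjoint unions and by restrictions of the domain.

(i) Choose a model for each of the finitely many realizable valuations. Take
their disjoint union, and interpret individual names as in the first of them.
Each assertion has the value it had in the first model. The value of an
inclusion is the least of its values in the chosen models, hence its value in
one of them. So the union satisfies $\AB$ and $\TB$, and it is canonical.

(ii) Take a model in which an element $x$ has the valuation. Keep only $x$,
the elements named in $\AB$, and, for each inclusion in $\TB$, one element
attaining the minimum that defines its value. Interpret the individual names
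outside $\AB$ as $x$. No inclusion in $\TB$ or assertion in $\AB$ changes its
value.
\end{proof}

Suppose that $K$ has a model. Given a query
$\tip(C)\sqsubseteq D\;\theta\,\alpha$, define
\begin{equation}\label{eq:cd}
c=\max\{e(C): e\text{ realizable}\},\qquad
d=\min\{e(D): e\text{ realizable},\ e(C)=c\}.
\end{equation}

\begin{lemma}\label{lem:value}
If $K$ has a model, the query is entailed if and only if
$(c\rhd d)\;\theta\,\alpha$.
\end{lemma}

\begin{proof}
Let $I$ be any canonical model; there is one by Lemma~\ref{lem:models}(i). The
valuations occurring in $I$ are exactly the realizable ones, so the maximum of
$C^I$ is $c$. In the minimum defining $(\tip(C)\sqsubseteq D)^I$, an element
with $C^I(x)<c$ contributes $0\rhd D^I(x)=1$, and an element with $C^I(x)=c$
contributes $c\rhd D^I(x)$. As $\rhd$ is non-decreasing in its second
argument, the minimum is $c\rhd d$.
\end{proof}

For $s,t\in\Cn$, let $Q(s,t)$ be the question whether some realizable
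valuation $e$ has $e(C)\geq s$ and $e(D)\leq t$. By
Lemma~\ref{lem:models}(ii) this question is in NP: guess an interpretation of
the names in $K$ over at most $|\TB|+|\AB|+1$ elements, and check that it is a
model with a suitable element. Entailment is now decided as follows.
\begin{itemize}
\item[(a)] Ask $Q(0,1)$. If the answer is no, then $K$ has no model, and the
query is entailed.
\item[(b)] Otherwise use binary search to find $c$, the greatest $s$ with
$Q(s,1)$, and then $d$, the least $t$ with $Q(c,t)$. Accept if and only if
$(c\rhd d)\;\theta\,\alpha$.
\end{itemize}
The algorithm is correct by Lemma~\ref{lem:value}, runs in polynomial time,
and makes at most $1+2\lceil\log_2(n+1)\rceil$ oracle calls. This proves the
upper bound.

\begin{theorem}[Upper bound for $\varphi$-coherent entailment]
\label{thm:upper}
For instances as in Section~\ref{sec:logic}, with arbitrary comparison
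operators in the KB and in the query, $\varphi$-coherent entailment is in
$\PNPlog$.
\end{theorem}

\section{$\PNPlog$-hardness of $\varphi$-coherent entailment}
\label{sec:lower}

The lower bound holds under all the restrictions in Theorem~2 of
\citet{AGT23}, and under some further ones.

\begin{theorem}[Lower bound for $\varphi$-coherent entailment]
\label{thm:lower}
With $n$ and $\varphi$ part of the input, deciding whether
$\langle\TB,\DB,\AB\rangle$ $\varphi$-coherently entails
$\tip(C)\sqsubseteq D\geq1$ is $\PNPlog$-hard, already for
$\TB=\AB=\emptyset$ and concept names $C$ and $D$. One may also require that
there are only three distinguished concepts and that all weights are positive
integers.
\end{theorem}

For a set $\Gamma=\{\gamma_1,\dots,\gamma_n\}$ of propositional clauses, let
$k$ be the largest number of clauses satisfied by a single assignment.
Deciding whether $k$ is odd is $\PNPlog$-complete under polynomial-time
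many-one reductions \citep{Wagner90}. The class is closed under complement, so
the same holds for \textsc{max sat even}, which asks whether $k$ is even.
Assume that $n\geq1$ and that no clause is empty: an empty clause can be
deleted, and an empty set replaced by two unit clauses on different variables.

Use the truth degrees $\Cn$, and let $\varphi(w)$ be the truth degree nearest
to $\frac{w}{2n}$, with ties resolved downwards. This function is
non-decreasing, its table has the breakpoints $1,3,\dots,2n-1$, and
\begin{equation}\label{eq:phi}
\varphi(j)=\frac{\lfloor j/2\rfloor}{n}\qquad\text{for }j=0,1,\dots,2n.
\end{equation}
Regard the variables of $\Gamma$ as concept names, and let $G_i$ be the clause
$\gamma_i$ read as a concept, with $\sqcup$ for $\vee$. With three new names
$\Sat$, $\Half$ and $\Even$, let
$K_\Gamma=\langle\emptyset,\DB_\Gamma,\emptyset\rangle$, where $\DB_\Gamma$
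consists of
\begin{align}
&(\tip(\Sat)\sqsubseteq G_i,\ 2)\qquad\text{for }i=1,\dots,n,\label{eq:sat}\\
&(\tip(\Half)\sqsubseteq\Sat,\ n),\label{eq:half}\\
&(\tip(\Even)\sqsubseteq\Half,\ 4n).\label{eq:even}
\end{align}
The query is $\tip(\Sat)\sqsubseteq\Even\geq1$. The instance is computable
from $\Gamma$ in polynomial time.

\begin{lemma}\label{lem:reduction}
$K_\Gamma$ has a model, and the degrees in~\eqref{eq:cd} are $c=k/n$ and
$d=2\lfloor k/2\rfloor/n$.
\end{lemma}

\begin{proof}
Since $\TB$ and $\AB$ are empty, a valuation $e$ is realizable if and only if
it obeys~\eqref{eq:coherence}, as a one-element model shows. Here this means
\[
e(\Sat)=\varphi\Bigl(2\sum_{i=1}^n e(G_i)\Bigr),\quad
e(\Half)=\varphi\bigl(n\cdot e(\Sat)\bigr),\quad
e(\Even)=\varphi\bigl(4n\cdot e(\Half)\bigr).
\]
So every choice of degrees for the variables extends to exactly one realizable
valuation. In particular, $K_\Gamma$ has a model.

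As a function of the degrees of the variables, $e(G_i)$ is a maximum of affine
functions $e(p)$ or $1-e(p)$. Hence $\sum_i e(G_i)$ is convex on the real unit
cube and attains its maximum at a vertex. The vertices are the Boolean
assignments, where the sum counts the satisfied clauses. The maximum over
realizable valuations is therefore $k$. As $\varphi$ is non-decreasing,
$c=\varphi(2k)=k/n$.

By~\eqref{eq:phi}, every realizable $e$ with $e(\Sat)=k/n$, Boolean on the
variables or not, has
\[
e(\Half)=\varphi(k)=\frac{\lfloor k/2\rfloor}{n},
\qquad
e(\Even)=\varphi\bigl(4\lfloor k/2\rfloor\bigr)=\frac{2\lfloor k/2\rfloor}{n}.
\qedhere
\]
\end{proof}

By Lemma~\ref{lem:value}, the query is entailed if and only if $c\rhd d=1$,
that is, $c\leq d$. By Lemma~\ref{lem:reduction} this says
$k\leq2\lfloor k/2\rfloor$, which holds if and only if $k$ is even. This
proves Theorem~\ref{thm:lower}, and with Theorem~\ref{thm:upper} it gives
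$\PNPlog$-completeness.

\section{Hardness for KBs describing feed-forward networks}
\label{sec:networks}

The concepts $G_i$ are composite, as the language allows. A KB that describes
a neural network has instead one concept name for each node and one weighted
inclusion for each edge. To cover such KBs it suffices to
replace~\eqref{eq:sat}.

\begin{proposition}\label{prop:networks}
The hardness stated in the first sentence of Theorem~\ref{thm:lower} also
holds when $\DB$ contains only concept names, arranged in layers so that for
each $(\tip(B)\sqsubseteq A,w)\in\DB$ the name $A$ lies in the layer just
before that of $B$.
\end{proposition}

\begin{proof}
As in the reduction of \citet{Karp72} from satisfiability to clique, consider
the pairs $u=(i,\ell)$ where $\ell$ is a literal of $\gamma_i$. Two different
pairs \emph{conflict} if they have the same clause or complementary literals.
The largest conflict-free set has size $k$. Indeed, one can pick a true literal
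in each clause satisfied by an assignment; conversely, the literals of a
conflict-free set come from different clauses and can be made true together.

Keep $\varphi$, \eqref{eq:half}, \eqref{eq:even} and the query.
Replace~\eqref{eq:sat} by
\[
(\tip(B_u)\sqsubseteq A_u,\ 2n),\qquad
(\tip(B_u)\sqsubseteq A_v,\ -2n),\qquad
(\tip(\Sat)\sqsubseteq B_u,\ 2)
\]
for all pairs $u$ and all $v$ in conflict with $u$. The layers are the $A_u$,
the $B_u$, $\Sat$, $\Half$ and $\Even$. Every choice of degrees for the $A_u$
extends to exactly one realizable valuation $e$. Since $\varphi(w)=0$ for
$w\leq0$, the inequality $e(B_u)>0$ implies $e(A_u)>e(A_v)$ for every $v$ in
conflict with $u$. So the pairs with $e(B_u)>0$ form a conflict-free set, and
$\sum_u e(B_u)\leq k$. Equality holds when $e(A_u)$ is $1$ on a largest
conflict-free set and $0$ elsewhere. Thus $c=k/n$, and the computation of $d$
and the conclusion are as in Section~\ref{sec:lower}.
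\end{proof}

\section{Related Work}

The completeness theorem is due to \citet{AGT23}, and several ideas above are
taken from their proof. These are the choice of \textsc{max sat even}, a
concept $\Sat$ whose typical elements record the optimum, the shape of the
query, and the plan of finding the top degree of $C$ before inspecting $D$.
The elements kept in Lemma~\ref{lem:models}(ii) play the role of the auxiliary
individuals in their ASP encodings. The existence of canonical models, reproved
in Lemma~\ref{lem:models}(i), is due to \citet[Appendix~A]{GT22}, who also
round activation functions by the rule used here. The completeness result
appears in a journal version as well \citep{AGT24a}, and \citet{AGT24b} give a
lower bound for weighted argumentation graphs. Only the abstracts of these two
articles were available for this note, so comparisons of proofs refer to the
2023 text.

Binary search with an NP oracle is the standard way to place an optimization
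problem in $\PNPlog$ \citep{Krentel88,Wagner90}. \citet{EL00} classify the
complexity of many forms of two-valued conditional entailment. A chain of
exclusive-or gates is also used by \citet[Lemma~2]{Lampis22} to turn the parity
of an optimum into a property of optimal solutions.

Testing parity by halving and doubling is folklore, as is the vertex argument
for convex functions. Finite-precision arithmetic has served as a source of
hardness before, in the verification of quantized neural networks
\citep{HLZ21}. The contribution here is to apply these devices to
$\varphi$-coherent entailment, where the rounding and the final comparison are
both supplied by the semantics.

\section{Conclusions}

Both bounds follow from the fact that a query has the value $c\rhd d$ in every
canonical model. The upper bound (Section~\ref{sec:upper}) treats all four
comparison operators at once. It needs no ASP encoding, no correspondence
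between models and answer sets, and no theorem on parallel oracle calls or
weak constraints. For $n$ clauses over $m$ variables, the reduction of
\citet{AGT23} has nine groups of weighted inclusions and $4n+m+2$
distinguished concepts, and it uses self-loops and negative weights. The
reduction of Section~\ref{sec:lower} has three groups, three distinguished
concepts and $n+2$ inclusions in all, with no cycles and only positive
weights.

\end{document}
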